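\documentclass[10pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HB}{\hfill{$\Box$}}

\title{Nash Equilibria in Sparse Random Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simon and Apt showed that the game in which the agents of a directed
social network choose among several products may have no pure Nash
equilibrium, and that deciding whether it has one is NP-complete. We
prove that in sparse random directed networks the obstruction is
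confined to short cycles. The agents form finitely many communities of
comparable size, each with its own product set and with arbitrary
weights and thresholds. They draw their neighbours independently, the
degrees have bounded third moments, and every community has a positive
fraction of source nodes. This covers all sparse directed stochastic
block models.

Given that there is no directed cycle of length at most $r$, an exact
pure Nash equilibrium exists with probability at least
$1-C\rho^r-o(1)$, where $\rho<1$. Without any conditioning, an
equilibrium exists with probability bounded away from zero, and the
least number of agents who fail to play a best response is bounded in
probability. The same holds for arbitrary games on such networks in
which the agents without neighbours are indifferent. The exponential
rate is optimal, and the results fail if the source nodes have strict
preferences.
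\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model~\cite{Gra78} an agent adopts a product once enough
of his neighbours have done so. Apt and Markakis~\cite{AM11} extended
the model to several competing products. Simon and Apt~\cite{SA12}
turned it into a strategic game on a weighted directed graph, in which
each agent picks a product or abstains, and gains from the neighbours
who pick the same product.

Nobody in this game has a reason to avoid anybody else. Even so, Simon
and Apt found a network with six agents and three products that has no
pure Nash equilibrium, and they proved that deciding existence is
NP-complete. Equilibria are known to exist when the graph is acyclic,
when it has no source nodes (everybody can then abstain), and when there
are two products~\cite{SA12,SA15}. For the closely related coordination
games the positive results extend to certain cycles and chains of
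cycles~\cite{ASW22}.

\subsection{Motivation}

The game was introduced to predict what consumers do. The above results
do not tell us whether it has an equilibrium in the situation of most
interest: a large network with many cycles, some independent adopters
and three or more products. Counterexamples are built from frustrated
cycles, and a large network has so many overlapping cycles that one
might expect equilibria to be exceptional.

We show that for sparse random directed networks this is not so.
Suppose that the agents form finitely many large communities, choose
their neighbours independently, and have no neighbours with probability
bounded away from zero. (Subsection~\ref{subsec:random} gives the
precise conditions.) Our main result, Theorem~\ref{thm:main}, states that
\[
\Pr(\text{a Nash equilibrium exists}\mid
\text{no directed cycle of length}\le r)\ \ge\ 1-C\rho^r-o(1)
\]
for some $\rho<1$. The equilibrium is exact. The number of products,
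the weights, the thresholds and the average degrees are fixed but
arbitrary, and no value of them is excluded as critical. Since a random
network has few short cycles, an equilibrium exists with probability
bounded away from zero, and the number of agents who must remain
dissatisfied is bounded in probability.

Three features of the model of~\cite{SA12} enter the proof. The graph
is directed, so each agent's constraint has its own source of
randomness. The source nodes are indifferent between their products.
This turns the map that governs pairs of equilibria into a holomorphic
map of a ball into a smaller ball, and hence into a contraction.
Finally, the payoffs increase with the set of agents who make the same
choice. This lets us deal with abstention, to which the source nodes are
not indifferent. The part of the argument that uses the first two
features applies to arbitrary payoffs (Theorem~\ref{thm:ties}).

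\subsection{Related work}

Threshold models with one product have been analysed on random graphs,
see, e.g., \cite{Wat02,Lel12}. There the best responses are monotone and
equilibria always exist. Kalai~\cite{Kal04} and Azrieli and
Shmaya~\cite{AzS13} obtain approximate pure equilibria when each player
has little influence on any other. In our setting a single neighbour
can be decisive. Daskalakis, Dimakis and Mossel~\cite{DDM11} study random
payoffs on \emph{undirected} random graphs. For constant average degree
they find that with high probability there is no pure equilibrium.

The closest work we know is on directed random graphs. Anastos, Cooley,
Kang and Kwan~\cite{ACKK} prove that with high probability such a graph
has a majority colouring with three colours. For two colours and
growing degrees they use the second moment method to satisfy all but
$o(n)$ of the $n$ nodes. For two colours and constant average degree
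our results leave a bounded number of exceptions. Marcus, Turner, Bunin
and Derrida~\cite{MTBD26} study the number of fixed points of particular
sparse random Boolean networks.

Combining the second moment with short cycles is the method of Robinson
and Wormald~\cite{RW94}, see also~\cite{Jan95}. Our map for pairs of
equilibria is a variant of the bivariate map of Aldous and
Bandyopadhyay~\cite{AB05}. The difficulty in such arguments is to locate
the dominant pairs, which is usually done anew for each model. We do it
for all models at once, using the contraction argument of Earle and
Hamilton~\cite{EH70}.

\section{Preliminaries}

\subsection{Social network games}

We recall the model of~\cite{SA12}. The agents are the nodes of a
directed graph without loops. If there is an edge from $j$ to $i$, then
$j$ is a \bfe{neighbour} of $i$, and the edge has a weight $w_{ji}\ge0$.
The weights entering a node add up to at most $1$. An agent with no
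neighbours is a \bfe{source}. Agent $i$ has a finite non-empty set
$P(i)$ of products and a threshold $\theta(i,t)\in(0,1]$ for each
$t\in P(i)$.

His strategies are the elements of $P(i)$ and the abstention $t_0$,
which pays $0$. A source receives a constant $c_0>0$ from each of his
products. Any other agent who plays the product $t$ in a joint strategy
$s$ receives
\[
\sum_{j\text{ a neighbour of }i,\ s_j=t} w_{ji}\ -\ \theta(i,t).
\]
A joint strategy is a \bfe{Nash equilibrium} if every agent plays a
best response, that is, a strategy that maximizes his payoff given the
strategies of the others. All equilibria below are pure, and all paths
and cycles are directed.

\subsection{Random social networks}
\label{subsec:random}

A \bfe{population} specifies, for every large $n$, disjoint
\bfe{communities} $V_1,\dots,V_m$ of sizes $n_c\in[\beta n,n]$, where
$m$ and $\beta>0$ are fixed. The agents in $V_c$ have a fixed product
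set $P_c$. Independently of the others, each agent in $V_c$ draws
\begin{itemize}
\item a degree vector $(d_1,\dots,d_m)$ from a distribution $\delta^n_c$,
\item for each $c'$, a uniformly random list of $d_{c'}$ distinct
neighbours in $V_{c'}$, other than himself,
\item his thresholds and incoming weights, from a fixed distribution
that depends only on $c$ and on the degree vector.
\end{itemize}
We assume that the $\delta^n_c$ have bounded third moments, converge to
a distribution $\delta_c$, and vanish wherever $\delta_c$ does. We say
that community $c$ \bfe{has sources} if $\delta_c(0,\dots,0)>0$.

The standard example is the sparse directed stochastic block model. In
it the ratios $n_c/n$ converge, and each edge from $V_{c'}$ to $V_c$ is
present independently with probability $\lambda_{c'c}/n$, for arbitrary
constants $\lambda_{c'c}\ge0$. Every community then has sources. Since
the weights may depend on the degree, the equitable networks
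of~\cite{SA12}, in which all neighbours of an agent have the same
weight, are included.

Given $r\ge1$, we call a cycle \bfe{short} if its length is at most $r$,
and write $G_r$ for the event that there is no short cycle. In all
asymptotic statements $r$ is fixed and $n\to\infty$.

\subsection{Counting cycles}

We use the following form of Poisson approximation.

\begin{lemma}[\cite{AGG89}]
\label{lem:poisson}
Let $(\omega_i)$ be independent random variables and let $(E_\alpha)$ be
finitely many events, with $E_\alpha$ determined by the $\omega_i$,
$i\in I_\alpha$. Put $\lambda=\sum_\alpha\Pr(E_\alpha)$,
$b_1=\sum\Pr(E_\alpha)\Pr(E_{\alpha'})$ and
$b_2=\sum_{\alpha\ne\alpha'}\Pr(E_\alpha\cap E_{\alpha'})$, the last two
sums being over the pairs with $I_\alpha\cap I_{\alpha'}\ne\emptyset$.
Then the probability that no $E_\alpha$ occurs is within $b_1+b_2$ of
$e^{-\lambda}$.
\end{lemma}

By the moment condition, a fixed directed graph with $v$ nodes, $e$
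edges and in-degrees at most $3$ has $O(n^{v-e})$ copies in expectation.
We call this the \bfe{counting bound}. It shows that the expected
number of short cycles is $O(1)$, that of intersecting pairs of distinct
short cycles is $O(1/n)$, and that of intersecting pairs of paths of
length at most $r$ is $O(n)$. By Lemma~\ref{lem:poisson}, $\Pr(G_r)$ is
bounded away from $0$.

\section{Nash equilibria: the main result}

\begin{theorem}
\label{thm:main}
For every population in which each community has sources there are
constants $C$ and $\rho<1$ such that for every $r$
\[
\liminf_{n\to\infty}\ \Pr(\text{the game has a Nash equilibrium}\mid G_r)
\ \ge\ 1-C\rho^r .
\]
\end{theorem}

The proof occupies Sections~\ref{sec:ties} and~\ref{sec:abstain}. We
first remove the conditioning and then test the statement on two
examples.

\begin{corollary}
\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}:
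\begin{enumerate}
\item[(i)] For large $n$ the probability that a Nash equilibrium exists
is bounded away from $0$.
\item[(ii)] With probability at least $1-C\rho^r-o(1)$ there is a joint
strategy in which every agent outside the short cycles plays a best
response. In particular, the least number of agents who do not play a
best response is bounded in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), fix $r$ with $C\rho^r<1$ and recall that $\Pr(G_r)$ is bounded
away from $0$.

For (ii), let $W$ be the set of agents on short cycles. Its size and the
total number of neighbours of its members have bounded expectation.
Condition on $W$ and on the choices of its members, with both numbers
bounded. The other agents are then independent, except that they are
conditioned to lie on no short cycle. Without this conditioning, a short
cycle meeting both $W$ and its complement has probability $O(1/n)$. The
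same is true if the members of $W$ choose afresh. So, up to $o(1)$ in
total variation, redrawing the choices of $W$ produces the random
network conditioned on $G_r$. A Nash equilibrium of the new network is
the required joint strategy.
\end{proof}

\begin{example}
\label{exa:one}
\rm
This is a random version of the counterexample of~\cite{SA12}. Take
products $a_1,a_2,a_3$, with indices modulo $3$, and communities
$V_c,W_c$ of size $n$ for $c=1,2,3$. The members of $W_c$ are sources
with the single product $a_c$. The members of $V_c$ have the products
$a_c,a_{c-1}$ and thresholds $\frac1{10}$. Each of them is a source with
probability $\gamma$. Otherwise he has one neighbour in $W_c$, of weight
$\frac15$, and one in $V_{c-1}$, of weight $\frac25$.

Call a member of $V_c$ \emph{on} if he plays $a_c$ and \emph{off} if he
plays $a_{c-1}$. In an equilibrium nobody abstains, and a non-source
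agent is on exactly when his neighbour in $V_{c-1}$ is off. So an
equilibrium exists iff there is no odd cycle. The expected number of
cycles of length $3\ell$ is at most, and tends to, $\alpha^\ell/\ell$,
where $\alpha=(1-\gamma)^3$. By Lemma~\ref{lem:poisson}, the probability
of an equilibrium tends to
\[
\exp\Bigl(-\sum_{\ell\text{ odd}}\frac{\alpha^\ell}{\ell}\Bigr)
=\sqrt{\frac{1-\alpha}{1+\alpha}} .
\]
Given $G_r$, the sum runs only over $3\ell>r$. Hence the limit in
Corollary~\ref{cor:main}(i) can be any number in $(0,1)$, and the
exponential rate in Theorem~\ref{thm:main} is optimal. The case
$\gamma=0$ shows that it does not suffice for only some of the
communities to have sources.
\HB
\end{example}

In~\cite{SA12} the constant payoff of the sources is a matter of
convenience. Here it is essential.

\begin{example}
\label{exa:two}
\rm
In Example~\ref{exa:one} take $\gamma=\frac14$, give each non-source
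agent two neighbours of weight $\frac25$ in $V_{c-1}$, and let the
sources in $V_c$ strictly prefer to be off. A non-source agent is now on
iff both of these neighbours are off.

Let $u_h$ and $1-v_h$ be the limiting probabilities that an agent is
forced on, respectively off, by the first $h$ levels of the tree of
agents that influence him. Then $u_0=0$, $v_0=1$, $u_{h+1}=f(v_h)$ and
$v_{h+1}=f(u_h)$, where $f(z)=\frac34(1-z)^2$. The two sequences are
monotone, with limits $u=f(v)$ and $v=f(u)$. If $u\ne v$, subtracting
these equations gives $u+v=\frac23$, while adding them gives
$u+v>2f(\frac13)=\frac23$ by strict convexity. So $u=v=\frac13$.

An odd cycle whose other neighbours in $V_1\cup V_2\cup V_3$ are all
forced off rules out an equilibrium. For length $3\ell$ and depth $h$
the expected number of such cycles tends to
$\frac1\ell(\frac32(1-v_h))^{3\ell}$, which approaches $1/\ell$ as $h$
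grows. The sum over odd $\ell$ diverges. By Lemma~\ref{lem:poisson}, the
probability of an equilibrium tends to $0$, and hence so does its
probability given $G_r$.
\HB
\end{example}

\section{Nash equilibria: games with ties}
\label{sec:ties}

In this section only the best responses matter, so we drop the payoffs.
A \bfe{system} has communities $V_1,\dots,V_m$ of sizes $n_c$, finite
non-empty strategy sets $S_1,\dots,S_m$, and for each $c$ a distribution
$\nu_c$ on finitely many rules. A \bfe{rule} for $c$ consists of $d\ge0$
\bfe{slots}, labelled by communities $c_1,\dots,c_d$, and a function $g$
from $S_{c_1}\times\dots\times S_{c_d}$ to the non-empty subsets of
$S_c$.

Each agent $i\in V_c$ independently draws a rule from $\nu_c$ and fills
its slots with uniformly random distinct neighbours
$j_l\in V_{c_l}\setminus\{i\}$. The rule and the neighbours form his
\bfe{wiring}. A \bfe{solution} is a joint strategy $s$ such that
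$s_i\in g(s_{j_1},\dots,s_{j_d})$ for every agent $i$.

For $\eta>0$ we call a system \bfe{$\eta$-regular} if
$\eta n\le n_c\le n$ and the numbers $m$, $|S_c|$ and $\E_{\nu_c}d^3$
are at most $1/\eta$. A rule without slots is just a set
$T\subseteq S_c$. We say that $c$ \bfe{offers} $T$ if
$\nu_c(T)\ge\eta$. The community $c$ has \bfe{connected ties} if the
sets it offers cover $S_c$ and form a connected hypergraph.

\begin{theorem}
\label{thm:ties}
For every $\eta>0$ there are $C$ and $\rho<1$ such that, for every $r$
and every $\eta$-regular system in which all communities have connected
ties,
\begin{equation}
\label{eq:main}
\Pr(G_r\text{ and there is no solution})\ \le\ C\rho^r\Pr(G_r)+o(1).
\end{equation}
For fixed $\eta$ and $r$ the term $o(1)$ is uniform over these systems.
\end{theorem}

The proof requires four lemmas. Throughout, constants depend only on
$\eta$, except that the error terms may also depend on $r$. We write
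$|\cdot|$ for the maximum norm. By a \bfe{distribution} we mean a tuple
of probability distributions, one for each community. A tuple of vectors
is \bfe{zero-sum} if the entries of each vector add up to $0$.

We fix one element in each value of each rule with slots, so that these
rules become functions into $S_c$. For each rule $T$ of $c$ without
slots we shall choose a probability vector $q_T$ supported on $T$. Put
$b_c=\sum_T\nu_c(T)q_T$, and define a polynomial map $M_1$ on
$\bigoplus_c\mathbb R^{S_c}$ by
\[
M_1(z)_c=\sum_{g:\,d\ge1}\nu_c(g)\,
g_*(z_{c_1}\otimes\dots\otimes z_{c_d})+b_c ,
\]
where $g_*$ denotes the push-forward. It gives the distribution of the
response to independent neighbours distributed according to $z$.

\begin{lemma}
\label{lem:x}
We can choose the $q_T$, with $q_T\ge 1/(2|T|)$ on $T$, and a
distribution $x$ with $M_1(x)=x$, so that $|\det(I-J_1)|$ is at least a
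positive constant. Here $J_1$ is the restriction of the derivative
$DM_1(x)$ to the zero-sum vectors.
\end{lemma}

\begin{proof}
Let $M$ be the map obtained from the uniform vectors $q_T$. Changing the
entries of the $q_T$ by at most $1/(2|T|)$ adds a zero-sum vector $h$ to
$M$. Since the ties are connected, every $h$ in a ball $\mathcal B$ of
constant radius arises in this way. By Brouwer's theorem, for each such
$h$ some distribution $x$ satisfies $x-M(x)=h$. By the area formula, the
integral of $|\det(I-J_1)|$ over the distributions $x$ with
$x-M(x)\in\mathcal B$ is at least the volume of $\mathcal B$. So the
integrand is at least a positive constant at one of them.
\end{proof}

Fix these $q_T$ and $x$. The entries of $b_c$, and hence those of $x_c$,
are bounded below by a positive constant.

We next turn to pairs of joint strategies. Let
$B_c=\sum_T\nu_c(T)\,q_Tq_T^{\top}$. The matrix $\diag(b_c)-B_c$ is the
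Laplacian of a weighted graph on $S_c$. As the ties are connected, its
second smallest eigenvalue is bounded below. So for a small constant
$\eps>0$ the matrix
\[
B'_c=\diag(b_c)-\eps\,(|S_c|\,I-\one\one^{\top})
\]
has three properties: $B'_c-B_c$ is positive semidefinite, the row and
column sums of $B'_c$ are $b_c$, and all its entries are at least
$\eps$. Define a polynomial map $M_2$ on
$\bigoplus_c\mathbb R^{S_c\times S_c}$ by
\[
M_2(y)_c=\sum_{g:\,d\ge1}\nu_c(g)\,
(g\times g)_*(y_{c_1}\otimes\dots\otimes y_{c_d})+B'_c .
\]
If $y$ has the marginals $z$ and $z'$, then $M_2(y)$ has the marginals
$M_1(z)$ and $M_1(z')$. On distributions, the first two derivatives of
$M_1$ and $M_2$ are bounded, since $\E d^2$ is. Let $\mathcal E$ be the
space of those $y$ whose two marginals are zero. The following lemma is
the key step.

\begin{lemma}
\label{lem:contr}
There are constants $C$ and $\rho<1$ and a distribution $y^*=M_2(y^*)$
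with both marginals $x$ such that the following hold.
\begin{enumerate}
\item[(i)] The restriction $J_2$ of $DM_2(y^*)$ to $\mathcal E$
satisfies $|J_2^{\ell}|\le C\rho^\ell$ for all $\ell$.
\item[(ii)] If a distribution $y$ has both marginals within $\delta$ of
$x$ and $|y-M_2(y)|\le\delta$, then $|y-y^*|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow complex entries, regard a matrix indexed by $S_c$ as a bilinear
form on $L^2(x_c)$, and give it the operator norm. For $u\in\mathcal E$
let $\|u\|=\max_c\|u_c\|$. This norm is equivalent to $|u|$ up to
constants. Define $\Phi:\mathcal E\to\mathcal E$ by
$\Phi(u)=M_2(x\otimes x+u)-x\otimes x$. We claim that
\begin{equation}
\label{eq:ball}
\|u\|\le1\quad\text{implies}\quad\|\Phi(u)\|\le1-\eps .
\end{equation}

Put $y=x\otimes x+u$. The form $y_c$ is the direct sum of
$x_c\otimes x_c$ on the constant functions and $u_c$ on the functions of
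mean zero. So it has norm at most $1$, and so does any tensor product of
these forms. The matrix $N=B'_c-\eps\,x_c\otimes x_c$ has non-negative
entries and has row and column sums $b_c-\eps x_c$. Hence, for
$\varphi,\psi\in L^2(x_c)$ of mean zero and norm one,
\begin{align*}
|\Phi(u)_c(\varphi,\psi)|
&=\Bigl|\sum_{g:\,d\ge1}\nu_c(g)\,(y_{c_1}\otimes\dots\otimes y_{c_d})
(\varphi\circ g,\psi\circ g)+N(\varphi,\psi)\Bigr|\\
&\le\sum_{g:\,d\ge1}\nu_c(g)\,
\frac{\|\varphi\circ g\|^2+\|\psi\circ g\|^2}2\\
&\qquad+\sum_{a\in S_c}(b_c-\eps x_c)(a)\,
\frac{|\varphi(a)|^2+|\psi(a)|^2}2 .
\end{align*}
Since $M_1(x)=x$, the last expression equals $1-\eps$. This
proves~\eqref{eq:ball}.

We now follow~\cite{EH70}. For $\|u\|<1$ and $v\in\mathcal E$ let
$\gamma(u,v)=\sup_f|Df(u)v|$, where $f$ ranges over the holomorphic maps
from the open unit ball of $\mathcal E$ to the unit disc. Linear
functionals and Cauchy's estimate give
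\[
\|v\|\le\gamma(u,v)\le\|v\|/(1-\|u\|).
\]
For fixed $u$, the map $\Phi+\frac\eps2(\Phi-\Phi(u))$ sends the open
unit ball into itself, by~\eqref{eq:ball}. At $u$ it has the value
$\Phi(u)$ and the derivative $(1+\frac\eps2)D\Phi(u)$. Composing it with
$f$ shows that $\gamma(\Phi(u),D\Phi(u)v)\le\rho\,\gamma(u,v)$, where
$\rho=(1+\frac\eps2)^{-1}$.

Therefore, on the ball $\|u\|\le1-\frac\eps2$, the iterate $\Phi^\ell$
has Lipschitz constant at most $2\rho^\ell/\eps$. So $\Phi$ has a unique
fixed point $u^*=\lim\Phi^\ell(0)$ in this ball, and
$y^*=x\otimes x+u^*$ is a distribution that satisfies (i). Moreover, for
$u$ in this ball,
\begin{equation}
\label{eq:close}
\|u-u^*\|\le\sum_{\ell\ge0}\|\Phi^\ell(u)-\Phi^{\ell+1}(u)\|
=O(\|u-\Phi(u)\|).
\end{equation}

For (ii) we may assume that $\delta$ is small. The entries of $y$ are at
least $\eps-\delta$. Let $z,z'$ be its marginals and put
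$u=y-z\otimes z'$. Then $x\otimes x+u$ is within $O(\delta)$ of $y$, so
it is a distribution, and $\|u-\Phi(u)\|=O(\delta)$. The Cauchy--Schwarz
inequality gives $\|u\|\le1$, and then~\eqref{eq:ball} gives
$\|u\|\le1-\frac\eps2$. Now apply~\eqref{eq:close}.
\end{proof}

For the next two lemmas we fill all slots independently, so that loops
and repeated neighbours may occur. Let $G$ be the event that there is no
loop, no repeated neighbour and no short cycle. Let $\kappa=O(1)$ be the
expected number of agents with a repeated neighbour.

For a joint strategy $s$ put $k_i(s)=q_T(s_i)$ if $i$ has the rule $T$
without slots. Otherwise let $k_i(s)$ be the indicator of
$s_i=g(s_{j_1},\dots,s_{j_d})$. If $\prod_ik_i(s)>0$, then $s$ is a
solution.

We treat tuples $\sigma$ of $h\in\{0,1,2\}$ joint strategies together.
The \bfe{type} of $\sigma$ is the empirical distribution of the
$\sigma_i\in S_c^h$ in each community. Put
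$M_0(z)_c=\E_{\nu_c}[z_{c_1}\cdots z_{c_d}]$ for $z\in\mathbb R^m$. Let
$y_0^*=\one$, $y_1^*=x$, $y_2^*=y^*$, and let $D_h=DM_h(y_h^*)$ be the
full derivative. Define a weight $k_i^\sigma$ of the wiring of
$i\in V_c$ as follows.
\begin{itemize}
\item For $h=0$ it is $1$, and for $\sigma=s$ it is $k_i(s)$.
\item For $\sigma=(s,s')$ it is $k_i(s)k_i(s')$ if $i$ has slots, and
$B'_c(s_i,s'_i)/\nu_c(d=0)$ otherwise.
\end{itemize}
If $\sigma$ has type $y$, then $\E k_i^\sigma=M_h(y)_c(\sigma_i)$, which
is bounded below. Let $\Pr_\sigma$ be the product measure under which
the wiring of $i$ has density $k_i^\sigma/\E k_i^\sigma$.

\begin{lemma}
\label{lem:cycles}
If the type $y$ of $\sigma$ is $y_h^*+o(1)$, then
\[
\Pr\nolimits_\sigma(G)=(1+o(1))
\exp\Bigl(-\kappa-\sum_{\ell=1}^r\frac{\tr D_h^\ell}{\ell}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:poisson} to the events that a given agent has a
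repeated neighbour and that given slots form a given loop or short
cycle. The densities are bounded, so the counting bound yields
$b_1+b_2=O(1/n)$. It remains to find $\lambda$.

Give $i\in V_c$ the label $a=(c,\sigma_i)$. There are $n_cy_a$ agents
with this label, and $y_a/M_h(y)_a=1+o(1)$. If $j\in V_{c'}$ has the
label $a'$, then the expected number of slots of $i$ filled by $j$ is
\[
\frac1{n_{c'}\,M_h(y)_a}\cdot\frac{\partial M_h(y)_a}{\partial y_{a'}} .
\]
Multiplying around a cycle and summing over the agents, we find that the
expected number of cycles of length $\ell$ is $\tr D_h^\ell/\ell+o(1)$.

For a fixed wiring with slots, the weight is $1$ for exactly one label
of its owner and $0$ for the others. Summing over the labels, the
expected number of agents with a repeated neighbour is therefore
$\kappa+o(1)$.
\end{proof}

Let $\Sigma$ be the set of joint strategies whose type is within
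$n^{-2/5}$ of $x$, and let
\[
X=\one_G\sum_{s\in\Sigma}\prod_ik_i(s).
\]
Denote the exponential in Lemma~\ref{lem:cycles} by $e_h$.

\begin{lemma}
\label{lem:moments}
We have
\[
\E X=\frac{(1+o(1))\,e_1}{|\det(I-J_1)|},\qquad
\E X^2\le\frac{(1+o(1))\,e_2}{\det(I-J_1)^2\det(I-J_2)} .
\]
\end{lemma}

\begin{proof}
Let $p_h(y)$ be the probability that $n_c$ independent samples from
$M_h(y)_c$, for each $c$, have the empirical distribution $y$. This is
the sum of $\prod_i\E k_i^\sigma$ over all $\sigma$ of type $y$. By
symmetry $\Pr_\sigma(G)$ depends only on $y$, so we write it as
$\Pr_y(G)$. We claim that
\begin{equation}
\label{eq:sums}
\E X=\sum_y p_1(y)\Pr\nolimits_y(G),\qquad
\E X^2\le\sum_y p_2(y)\Pr\nolimits_y(G),
\end{equation}
where $y$ ranges over the types occurring in $\Sigma$ and $\Sigma^2$,
respectively.

The equality is immediate. For the inequality, condition on the set of
agents without slots and on the wirings of all the others. This
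determines $G$. The conditional expectation of $X^2$ is $\one_G$ times
the sum of the entries of an entrywise product of positive semidefinite
matrices indexed by $\Sigma\times\Sigma$, one for each agent. For
$i\in V_c$ without slots the matrix is $B_c(s_i,s'_i)/\nu_c(d=0)$. By
the Schur product theorem, replacing $B_c$ by $B'_c$ does not decrease
the sum. This proves~\eqref{eq:sums}.

There are polynomially many types. By Hoeffding's inequality, those with
$|y-M_2(y)|>n^{-2/5}$ contribute $o(1)$ to the second sum. By
Lemma~\ref{lem:contr}(ii), all remaining terms of both sums have
$|y-y_h^*|=O(n^{-2/5})$. For them $\Pr_y(G)=(1+o(1))e_h$ and
\[
y-M_h(y)=(I-D_h)(y-y_h^*)+O(n^{-4/5}).
\]
All entries of $y_h^*$ are bounded below, so Stirling's formula gives
\[
p_h(y)=(1+o(1))\,v\,\phi\bigl((I-D_h)(y-y_h^*)\bigr).
\]
Here $v$ is the volume of a cell of the lattice of types, and $\phi$ is
the centred Gaussian density on the zero-sum vectors whose covariance,
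of order $1/n$, is that of the type of a sample from $y_h^*$.

On the zero-sum vectors $D_1$ acts as $J_1$. The map $D_2$ acts as $J_2$
on $\mathcal E$ and as $J_1\oplus J_1$ on the two marginals. So the
determinants of $I-D_h$ on the zero-sum vectors are, up to sign, the
denominators in the lemma. They are bounded away from $0$ by
Lemmas~\ref{lem:x} and~\ref{lem:contr}(i). The sums of the $p_h(y)$ are
thus Riemann sums of Gaussian integrals, and a linear change of
variables gives the result.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:ties}.}
Both $D_1$ and $D_2$ act as $D_0$ on the vector of total masses.
Together with the previous paragraph this gives
\[
\tr D_1^\ell=\tr D_0^\ell+\tr J_1^\ell,\qquad
\tr D_2^\ell=\tr D_0^\ell+2\tr J_1^\ell+\tr J_2^\ell .
\]
By Lemma~\ref{lem:contr}(i),
$\det(I-J_2)=\exp(-\sum_{\ell\ge1}\tr J_2^\ell/\ell)$. The
Cauchy--Schwarz inequality now yields
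\begin{align*}
\Pr(X>0\mid G)\ \ge\ \frac{(\E X)^2}{\Pr(G)\,\E X^2}
&\ \ge\ (1-o(1))\,\frac{e_1^2}{e_0e_2}\det(I-J_2)\\
&\ =\ (1-o(1))\exp\Bigl(-\sum_{\ell>r}\frac{\tr J_2^\ell}{\ell}\Bigr),
\end{align*}
which is at least $1-C\rho^r-o(1)$ for a suitable constant $C$.

It remains to return to distinct neighbours. Excluding loops and
repetitions gives the original way of filling the slots. It also
multiplies the probability of each rule by a factor
$1-O(\min(1,d^2/n))$, before normalization. For one agent this changes
the distribution by $O(\E d^3/n^{3/2})$ in squared Hellinger distance.
So the distribution of the whole system changes by $o(1)$ in total
variation.
\HB

\medskip

The proof of Corollary~\ref{cor:main} applies to systems without change,
so we obtain the following.

\begin{corollary}
\label{cor:any}
In Subsection~\ref{subsec:random}, let each community have an arbitrary
finite strategy set, and let each agent draw, in place of weights and
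thresholds, an arbitrary payoff function of his own and his neighbours'
strategies. If each community has sources and the sources are
indifferent between all their strategies, then the conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold.
\end{corollary}

This covers the games with obligatory product selection of~\cite{AS13}
and the coordination games without bonuses of~\cite{ASW22}. It also
covers the majority colourings studied in~\cite{ACKK}, in which each
node has the same colour as at most half of its neighbours. For every
fixed $\lambda$, the random directed graph with edge probability
$\lambda/n$ therefore has a majority colouring with two colours with
probability bounded away from $0$, and the least number of exceptional
nodes is bounded in probability.

\section{Nash equilibria: the option to abstain}
\label{sec:abstain}

Theorem~\ref{thm:main} does not follow at once, because a source
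strictly prefers his products to $t_0$. We show that in each community
either abstention is determined by the network alone and can be
eliminated, or the sources upstream can create a tie between $t_0$ and a
product.

We begin with a way of passing ties downstream. We say that a system
\bfe{reduces} to a class of systems if we can reveal some of its random
choices and construct a second instance, possibly using additional
randomness, so that the following hold outside an event of probability
$o(1)$. Given the revealed choices, the second instance is distributed
as a system in the class. It has the same cycles as the first. If it has
a solution, then so does the first. By averaging, if~\eqref{eq:main}
holds uniformly in the class, then it holds for the original system.

\begin{lemma}
\label{lem:hide}
Suppose that in an $\eta$-regular system a rule $(c_1,\dots,c_d;g)$ of
community $c$ has probability at least $\eta$, and that each $c_l$
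offers a set $T_l$. Let $T$ be the union of the values of $g$ on
$T_1\times\dots\times T_d$. Then for some $\eta'>0$ depending only on
$\eta$, the system reduces to $\eta'$-regular systems in which $c$
offers $T$ and every rule that had probability at least $\eta$ has
probability at least $\eta'$.
\end{lemma}

\begin{proof}
We may assume that $d\ge1$. Note that $d^3\le\eta^{-2}$. Declare each
agent without slots \emph{hidden}, independently with probability
$\frac12$, and reveal the hidden agents and their rules. With high
probability each community has $\Omega(n)$ visible agents, and each
$c_l$ has $\Omega(n)$ hidden agents with the rule $T_l$.

Give each hidden agent a default strategy that is allowed by his rule
and depends only on it. Delete the hidden agents and substitute their
defaults into the rules of the others. The visible agents form a system
with the same cycles. The third moments at most double. A rule with a
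bounded number of slots keeps a constant fraction of its probability.

Call an agent of $V_c$ a \emph{candidate} if he drew the rule $g$ and,
for each $l$, his $l$th neighbour is hidden and has the rule $T_l$. Call
him \emph{private} if, in addition, none of his neighbours is a
neighbour of another agent. A visible agent of $V_c$ is a candidate with
probability $\Omega(1)$. Each other agent independently picks one of his
neighbours with probability $O(1/n)$. So the expected number of private
candidates is $\Omega(n)$. Replacing a wiring with $d'$ slots by one
with $d''$ slots changes this number by at most $1+d'+d''$, so by the
Efron--Stein inequality its variance is $O(n)$. Hence for some constant
$\delta>0$ there are at least $\delta n$ private candidates with high
probability.

Let $H$ be binomial, with one trial of probability $\delta/2$ for each
candidate. Mark $H$ private candidates, chosen uniformly. If there are
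too few of them, which has probability $o(1)$, choose uniformly among
all candidates instead. Given the set of candidates and the wirings of
all other agents, the candidates' lists of neighbours are exchangeable.
So, given these data, each candidate is marked independently with
probability $\delta/2$.

Give the marked agents the rule $T$. The result is a system of the
required form. Take a solution of it. For each marked agent, choose the
strategies of his neighbours in $T_1\times\dots\times T_d$ so that $g$
allows his strategy. This affects nobody else, since he is private. With
the defaults for the remaining hidden agents we get a solution of the
original system.
\end{proof}

Now fix a population as in Theorem~\ref{thm:main}. From here on,
constants depend on the population. We view the game as a system. The
rule of an agent returns the set of products that are best responses if
there are any, in which case we say that it \bfe{adopts}. Otherwise it
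returns $\{t_0\}$. Every solution is a Nash equilibrium. There are
finitely many rules for each degree vector, and every rule that can
occur has a probability that tends to a positive limit. Below we
consider only these rules. Since the weights are non-negative, adoption
is \bfe{monotone}: it is preserved when an input $t_0$ is replaced by a
product.

Let $\mathcal A$ be the least set of communities with the following
property: $c\in\mathcal A$ whenever some rule of $c$ fails to adopt on
an input whose entries $t_0$ all come from communities in $\mathcal A$.
Put $S_c=P_c\cup\{t_0\}$ for $c\in\mathcal A$ and $S_c=P_c$ otherwise.
On inputs from these sets the rules of $c$ return subsets of $S_c$, and
we use only such inputs.

Let $\mathcal F\subseteq\mathcal A$ be the least set with the following
property: $c\in\mathcal F$ whenever some rule of $c$ adopts on exactly
one of two inputs that differ in a single slot $l$, where either both
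entries in this slot are products or $c_l\in\mathcal F$. We call the
communities outside $\mathcal F$, and their members, \bfe{rigid}.
Whether a rigid agent adopts depends only on which of his rigid
neighbours abstain.

Define a set $Z$ of rigid agents as follows. Start with the empty set,
and repeatedly add a rigid agent who does not adopt when the abstaining
rigid agents are those in the current set. By monotonicity the result
does not depend on the order. Let $\mathcal D$ consist of $Z$, the rules
of its members, and those of their slots that are filled from $Z$,
together with the agents that fill them. Delete $Z$ and substitute $t_0$
for its members in the rules of the other agents. We call the result the
\bfe{outer instance}.

\begin{lemma}
\label{lem:outer}
Every solution of the outer instance extends to a Nash equilibrium. With
high probability $\mathcal D$ has the following properties.
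\begin{enumerate}
\item[(i)] Each set $V_c\setminus Z$, and each non-empty set
$V_c\cap Z$, has $\Omega(n)$ elements.
\item[(ii)] Given $\mathcal D$, the outer instance is a system that
satisfies~\eqref{eq:main}, with constants $C$ and $\rho<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the outer instance the rigid communities have the strategy sets
$P_c$. Whatever is played there, $t_0$ is a best response for all
members of $Z$. This gives the first claim.

(i) The set $Z$ contains no source, and it meets only the rigid
communities in $\mathcal A$. Go through these in the order in which they
entered $\mathcal A$, and take for each $c$ a rule and an input that
witness $c\in\mathcal A$. Let $Z_c$ be the set of agents of $V_c$ who
have this rule and who fill from $Z_{c_l}$ every rigid slot $l$ in which
the input has $t_0$. By monotonicity $Z_c\subseteq Z$. Given the earlier
sets, $|Z_c|$ is binomial. By induction it is $\Omega(n)$ with high
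probability.

(ii) The event $Z=Z_0$ is the intersection of two events. The first is
that the process, run inside $Z_0$, exhausts $Z_0$. It depends only on
the data in $\mathcal D$. The second is that each rigid agent outside
$Z_0$ adopts when $Z_0$ abstains. So, given $\mathcal D$, the agents
outside $Z$ are independent. A rigid one is conditioned on an event that
depends only on his rule and on which of his slots are filled from $Z$.
This event has probability $\Omega(1)$, as it holds for sources. Thus
the outer instance is an $\eta$-regular system for a constant $\eta$,
and each $c$ offers $P_c$.

For each $c\in\mathcal F$ fix the rules and inputs that witness
$c\in\mathcal A$ and $c\in\mathcal F$. In these rules substitute $t_0$
for the rigid slots in which the inputs have $t_0$. By the proof of (i)
the resulting rules have probability $\Omega(1)$ in the outer system. We
now apply Lemma~\ref{lem:hide} at most $2m$ times.

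First take the $c\in\mathcal F$ in the order in which they entered
$\mathcal A$. Each remaining entry of the witness for $c\in\mathcal A$
is a product, or is $t_0$ from an earlier community, and so lies in an
offered set. By Lemma~\ref{lem:hide} we may assume that $c$ offers a set
containing $t_0$. After this round every strategy of every community
lies in an offered set.

Next take them in the order in which they entered $\mathcal F$. The two
inputs that witness $c\in\mathcal F$ differ in a slot $l$. Their entries
there both lie in the offered set $P_{c_l}$, or else $c_l$ is earlier
and already has connected ties. In both cases the entries are joined by
a chain of strategies in which consecutive ones lie in a common offered
set. Adoption changes at some step of this chain. By
Lemma~\ref{lem:hide} we may assume that $c$ offers a set containing both
$t_0$ and a product. Then $c$ has connected ties.

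In the end all communities have connected ties, and
Theorem~\ref{thm:ties} applies.
\end{proof}

The event $G_r$ also forbids short \bfe{crossing} cycles, those that
meet both $Z$ and its complement. We check that this does not bias the
outer instance. Let $\mathcal O$ consist of the rules of the agents
outside $Z$ and those of their slots that are filled from outside $Z$,
together with the agents that fill them. It determines the outer
instance.

\begin{lemma}
\label{lem:cross}
There is a function $\pi(\mathcal D)\in[0,1]$ such that
\[
\Pr(\text{no short crossing cycle}\mid\mathcal D,\mathcal O)
-\pi(\mathcal D)\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Given $\mathcal D$ and $\mathcal O$, each agent independently fills his
remaining slots, uniformly from the appropriate sets $V_c\cap Z$ or
$V_c\setminus Z$ on the other side. These sets have size $\Omega(n)$
with high probability. A \emph{segment} is a sequence of at most $r$
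distinct agents on one side, each followed by one of his neighbours,
together with an unfilled slot of the last agent. Classify the segments
by their side, their length, the community of the first agent and the
label of the slot. By the counting bound, the number of segments and the
number of intersecting pairs of segments have expectation $O(n)$.

A potential crossing cycle is a cyclic sequence of disjoint segments.
Its probability is the product of the reciprocal sizes of the sets from
which their slots are filled. Apply Lemma~\ref{lem:poisson} to the short
ones. By the counting bound, $b_1$ and $b_2$ tend to $0$ in probability,
and so does the error made in $\lambda$ by ignoring disjointness. Up to
this error, $\lambda$ is a polynomial in the numbers of segments of each
class divided by $n$, with bounded coefficients determined by
$\mathcal D$.

The numbers of segments in $Z$ are determined by $\mathcal D$. Given
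$\mathcal D$ the outer agents are independent. So the conditional
variances of the other numbers are at most the conditional expectation
of the number of intersecting pairs, which has mean $O(n)$. Hence
$\lambda$ differs from a function of $\mathcal D$ by $o(1)$ in
probability.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Let $G'$ and $G''$ be the events that there is no short cycle inside $Z$
and outside $Z$, respectively. Let $F$ be the event that the outer
instance has no solution. The event $G'$ is determined by $\mathcal D$,
and $G''$ and $F$ are determined by $\mathcal D$ and $\mathcal O$. By
Lemmas~\ref{lem:outer} and~\ref{lem:cross},
\begin{align*}
\Pr(G_r\text{ and no Nash equilibrium})
&\le\E\bigl[\one_{G'}\,\pi(\mathcal D)\Pr(G''\cap F\mid\mathcal D)\bigr]+o(1)\\
&\le C\rho^r\,\E\bigl[\one_{G'}\,\pi(\mathcal D)\Pr(G''\mid\mathcal D)\bigr]+o(1)\\
&=C\rho^r\Pr(G_r)+o(1).
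\end{align*}
Since $\Pr(G_r)$ is bounded away from $0$, the theorem follows.
\HB

\section{Concluding remarks}

We have studied the existence of exact pure Nash equilibria in the games
of~\cite{SA12} on sparse random directed networks. The table collects
the results for large $n$. In all rows but the last, every community has
sources.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
setting & $\Pr(\text{NE}\mid G_r)$ & $\Pr(\text{NE})$\\
\hline
social network games & $\ge1-C\rho^r-o(1)$ & $\Omega(1)$\\
obligatory product selection & $\ge1-C\rho^r-o(1)$ & $\Omega(1)$\\
any payoffs, indifferent sources & $\ge1-C\rho^r-o(1)$ & $\Omega(1)$\\
sources with strict preferences & can tend to $0$ & can tend to $0$\\
some communities without sources & can tend to $0$ & can tend to $0$\\
\hline
\end{tabular}
\end{center}

Our proof is not constructive. We do not know whether the equilibria it
provides can be found in polynomial time, or reached by a sequence of
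unilateral improvements. Nor do we know whether the probability that an
equilibrium exists always has a limit, as it does in
Example~\ref{exa:one}.

In our model mutual links are rare. When a positive fraction of the
links is mutual, the analogue of Corollary~\ref{cor:main} fails for
general payoffs~\cite{DDM11}, because two neighbours can play matching
pennies. Two agents in a social network cannot, by the theorem on
two-player games in~\cite{SA12}. It would be interesting to know whether
Corollary~\ref{cor:main} extends to random social networks with many
mutual links and asymmetric weights.

\begin{thebibliography}{99}

\bibitem{AB05} D.~J. Aldous and A.~Bandyopadhyay.
A survey of max-type recursive distributional equations.
\emph{Annals of Applied Probability}, 15, 2005.

\bibitem{ACKK} M.~Anastos, O.~Cooley, M.~Kang, and M.~Kwan.
Partitioning problems via random processes. arXiv:2307.06453.

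\bibitem{AM11} K.~R. Apt and E.~Markakis.
Diffusion in social networks with competing products.
In \emph{Proc. SAGT}, 2011.

\bibitem{AS13} K.~R. Apt and S.~Simon.
Social network games with obligatory product selection. arXiv:1305.5050.

\bibitem{ASW22} K.~R. Apt, S.~Simon, and D.~Wojtczak.
Coordination games on weighted directed graphs.
\emph{Mathematics of Operations Research}, 47, 2022. arXiv:1910.02693.

\bibitem{AGG89} R.~Arratia, L.~Goldstein, and L.~Gordon.
Two moments suffice for Poisson approximations: the Chen--Stein method.
\emph{Annals of Probability}, 17, 1989.

\bibitem{AzS13} Y.~Azrieli and E.~Shmaya.
Lipschitz games. \emph{Mathematics of Operations Research}, 38, 2013.

\bibitem{DDM11} C.~Daskalakis, A.~G. Dimakis, and E.~Mossel.
Connectivity and equilibrium in random games.
\emph{Annals of Applied Probability}, 21, 2011.

\bibitem{EH70} C.~J. Earle and R.~S. Hamilton.
A fixed point theorem for holomorphic mappings.
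In \emph{Global Analysis}, Proc. Sympos. Pure Math. 16, 1970.

\bibitem{Gra78} M.~Granovetter.
Threshold models of collective behavior.
\emph{American Journal of Sociology}, 83, 1978.

\bibitem{Jan95} S.~Janson.
Random regular graphs: asymptotic distributions and contiguity.
\emph{Combinatorics, Probability and Computing}, 4, 1995.

\bibitem{Kal04} E.~Kalai.
Large robust games. \emph{Econometrica}, 72, 2004.

\bibitem{Lel12} M.~Lelarge.
Diffusion and cascading behavior in random networks.
\emph{Games and Economic Behavior}, 75, 2012.

\bibitem{MTBD26} S.~Marcus, A.~M. Turner, G.~Bunin, and B.~Derrida.
Fixed points of Boolean networks with sparse connections.
arXiv:2603.01008.

\bibitem{RW94} R.~W. Robinson and N.~C. Wormald.
Almost all regular graphs are Hamiltonian.
\emph{Random Structures and Algorithms}, 5, 1994.

\bibitem{SA12} S.~Simon and K.~R. Apt.
Choosing products in social networks.
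In \emph{Proc. WINE}, 2012. arXiv:1202.2209.

\bibitem{SA15} S.~Simon and K.~R. Apt.
Social network games.
\emph{Journal of Logic and Computation}, 25, 2015. arXiv:1211.5938.

\bibitem{Wat02} D.~J. Watts.
A simple model of global cascades on random networks.
\emph{Proceedings of the National Academy of Sciences}, 99, 2002.

\end{thebibliography}
\end{document}
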